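# The Cost of Nested Sample Averages in Derivative Free Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the function evaluations needed to minimize, to accuracy $\varepsilon$, the mean of a random convex 1-Lipschitz function over the unit ball of $\mathbb R^l$. The algorithms evaluate each design point on an initial segment of one fixed scenario sequence and may reuse all stored values. Let $m=\min\{l,\varepsilon^{-2}\}$. Up to powers of $\log(l/\varepsilon)$, the optimal worst-case cost is $lm\varepsilon^{-2}$ if the sample size is never cut back. It is $l\varepsilon^{-2}+lm^{3/2}\varepsilon^{-1}$ if the permitted number of cuts is polylogarithmic and at least $2\log_2(1/\varepsilon)$. Stochastic approximation with fresh scenarios costs only $l\varepsilon^{-2}$.

## 1 Introduction and Review of Related Literature

Our subject is the problem

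$$\min_{x\in\mathcal X}\ \{f(x):=\mathbb E[F(x,\zeta)]\},\tag{P}$$

where $\mathcal X$ is the closed Euclidean unit ball of $\mathbb R^l$ and $\zeta$ is a random scenario. We write $x^*$ for a minimizer, set $f^*=f(x^*)$, and make the following assumption.

**A 1.** For every $\zeta$, the function $F(\cdot,\zeta)$ is convex and 1-Lipschitz on $\mathbb R^l$. For every $x$, the function $F(x,\cdot)$ is integrable.

A simulator returns exact values of $F$ but no derivatives. We seek $\hat x\in\mathcal X$ with $\mathbb Ef(\hat x)-f^*\le\varepsilon$, using as few values as possible.

Stochastic approximation draws a fresh scenario at each step and then discards it. With two evaluations per scenario it needs $O(l\varepsilon^{-2})$ evaluations, and no two-point method does better (Duchi et al., 2015; Shamir, 2017).

The alternative is to draw one sequence $\zeta^1,\zeta^2,\ldots$ and work with the nested averages

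$$\hat f(x,N):=\frac1N\sum_{j=1}^NF(x,\zeta^j).$$

The source paper [S] takes this route because it allows evaluations to be reused. It fits regression models to stored averages and raises $N$ gradually, expecting further savings from doing so. It shows that the models become accurate, but does not bound the number of evaluations. We ask how small that number can be for any method of this kind.

Several earlier results bear on the question.

- Schedules for increasing the sample size are analyzed by Pasupathy (2010), Royset and Szechtman (2013) and Pasupathy and Song (2020). These results concern particular families of schemes as $\varepsilon\to0$ on a fixed problem.
- Amir et al. (2021) prove that first-order methods which see only one fixed sample average need order $\varepsilon^{-4}$ iterations, in dimension exponential in the sample size. Our algorithms may change the sample size and see individual scenarios, so that result does not apply to them.
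- For deterministic problems, Kerger (2026) and Zhang et al. (2026) prove lower bounds for exact function values. The latter obtain order $lm$, up to logarithms, for randomized algorithms, where $m:=\min\{l,\varepsilon^{-2}\}$.

The statistical bound $l\varepsilon^{-2}$ and the deterministic bound $lm$ add up to $O(l\varepsilon^{-2})$. Thus they do not separate nested averages from stochastic approximation.

We prove such a separation and determine its size. Call a drop of the sample size by more than a fixed factor a *cut*. Under A 1, and up to powers of $\log(l/\varepsilon)$, the optimal worst-case costs are as follows.

| | $l\le\varepsilon^{-2/3}$ | $\varepsilon^{-2/3}\le l\le\varepsilon^{-2}$ | $l\ge\varepsilon^{-2}$ |
|---|---|---|---|
| Nested averages, no cuts, as in [S] | $l^2\varepsilon^{-2}$ | $l^2\varepsilon^{-2}$ | $l\varepsilon^{-4}$ |
| Nested averages, few cuts | $l\varepsilon^{-2}$ | $l^{5/2}\varepsilon^{-1}$ | $l\varepsilon^{-4}$ |
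| Fresh scenarios (known) | $l\varepsilon^{-2}$ | $l\varepsilon^{-2}$ | $l\varepsilon^{-2}$ |

Here "few" means that the permitted number lies between $2\log_2(1/\varepsilon)$ and a fixed power of $\log(l/\varepsilon)$. So the sampling rule of [S] loses a factor of about $m$, whatever models, weights and design points are used. A few cuts remove the loss up to dimension about $\varepsilon^{-2/3}$, and no further.

Section 2 defines the algorithms and states the result. Section 3 proves the lower bounds, and Section 4 gives matching algorithms.

## 2 A Class of Derivative Free Sample Path Algorithms

We consider all methods of the following form.

**Algorithm 1.** Independent copies $\zeta^1,\zeta^2,\ldots$ of $\zeta$ are drawn once.

**Step 1:** Choose a *request* $(x,N)\in\mathbb R^l\times\mathbb N$.

**Step 2:** Receive the values $F(x,\zeta^1),\ldots,F(x,\zeta^N)$.

**Step 3:** Return to Step 1, or stop and output $\hat x\in\mathcal X$.

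All choices are measurable functions of a random seed and the earlier answers. The *cost* is the number of distinct pairs $(x,j)$ evaluated. Thus stored values are free, and raising the sample size at an old point costs only the increment. We may assume that every request evaluates at least one new pair.

A point is *new* if it occurs in no earlier request. Fix $\alpha\in(0,1]$. An algorithm makes *at most $r$ cuts* if it satisfies the following condition.

**A 2.** The requests can be divided into at most $r+1$ consecutive blocks so that every request $(x,N)$ at a new point has $N\ge\alpha N'$ for each earlier request $(x',N')$ of its block.

In [S], the reference sample size $N_n^0$ is nondecreasing by its equation (92). Its Algorithms 8 and 9 give every new design point at least $\alpha N_n^0$ scenarios, and give no point more than $N_n^0$. Any method that follows these rules, for trial points as well as design points, satisfies A 2 with $r=0$.

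Let $B_r(l,\varepsilon)$ be the least $B$ for which some algorithm has both of the following properties.

- It satisfies A 2 and costs at most $B$, whatever answers it receives.
- It achieves $\mathbb Ef(\hat x)-f^*\le\varepsilon$ on every problem satisfying A 1.

Throughout, $\Lambda:=\log(l/\varepsilon)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Theorem 2.1.** There is an absolute constant $\varepsilon_0>0$ such that the following hold for all $l\ge1$, $\varepsilon\in(0,\varepsilon_0]$ and $\alpha\in(0,1]$.

1. Without cuts,
$$\frac{c\,\alpha}{\Lambda^2}\,\frac{lm}{\varepsilon^2}\ \le\ B_0(l,\varepsilon)\ \le\ C\Lambda\,\frac{lm}{\varepsilon^2}.\tag{1}$$

2. For every $r\ge0$,
$$B_r(l,\varepsilon)\ \ge\ \frac c\Lambda\,\frac l{\varepsilon^2}+\frac{c\,\alpha}{(r+1)^{16}\Lambda^3}\,\frac{lm^{3/2}}\varepsilon.\tag{2}$$

3. For every $r\ge2\log_2(1/\varepsilon)$,
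$$B_r(l,\varepsilon)\ \le\ C\Lambda^5\left(\frac l{\varepsilon^2}+\frac{lm^{3/2}}\varepsilon\right).\tag{3}$$

**Note:** In the hard problems, $f$ and every $F(\cdot,\zeta)$ are infinitely differentiable, so Assumptions A 12 to A 14 of [S] hold. Those assumptions place no bound on second derivatives, and neither do we. The lower bounds also apply to the stationarity measure $\max_{x\in\mathcal X}\nabla f(\hat x)^T(\hat x-x)$, which is at least $f(\hat x)-f^*$.

**Note:** The upper bounds count evaluations only and assume exact arithmetic. We have not optimized the exponent 16, and we do not determine the cost for an unrestricted number of cuts. For $l\approx\varepsilon^{-2}$, (2) shows that polynomially many cuts would be needed to match stochastic approximation.

## 3 The Lower Bounds

The lower bounds rest on the following result.

**Theorem 3.1.** There is an absolute constant $c_1\in(0,1)$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $K=r+1$. Suppose that an integer $T\ge1$ and a number $\delta\ge\varepsilon$ satisfy

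$$KT\delta^2\le c_1,\qquad K^4T\Lambda\le c_1l,\qquad\text{and, if }K\ge2,\quad K^2\Lambda\le c_1l\delta^2.\tag{4}$$

Then

$$B_r(l,\varepsilon)\ge\frac{c\,\alpha\,lT}{K^{10}\Lambda\,\varepsilon\delta}.$$

The hard problem has $K$ stages. Each consists of a nearly linear *gate* that conceals $T$ *facets*. Passing the gate requires a large sample, and passing the facets requires many new points. An algorithm must therefore make a cut in every stage, or else pay for many points at a large sample size. Concealing later pieces of a maximum by offsets goes back to Nemirovski (1994).

We use two standard facts, valid for $u>0$ (Davidson and Szarek, 2001).

- A standard Gaussian vector in $\mathbb R^l$ has norm above $\sqrt l+u$ with probability at most $e^{-u^2/2}$.
- A $d\times l$ standard Gaussian matrix with $d\le l$ has smallest singular value below $\sqrt l-\sqrt d-u$ with probability at most $e^{-u^2/2}$.

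We write $\phi(x):=\sqrt{1+\|x\|^2}$, so that $\phi(x)\ge\max\{1,\|x\|\}$.

### 3.1 Two Lemmas on Adaptive Measurements

The first lemma is the usual statistical bound (compare Duchi et al., 2015). We include a proof because our algorithms may revisit scenarios.

**Lemma 3.2.** For every $r$ and every $\varepsilon\le\varepsilon_0$, we have $B_r(l,\varepsilon)\ge cl/(\Lambda\varepsilon^2)$.

**Proof.** Let $\theta\sim N(0,a^2I)$ with $a=8\varepsilon/\sqrt l$. Let the scenario be $\xi\sim N(0,s^2I)$ with $s^2=1/(100l\Lambda)$, and set

$$F(x,\xi)=\big(\theta+\xi\,\mathbf 1\{\|\xi\|\le1/2\}\big)^Tx.$$

Suppose the cost is at most $B=(sl/(64\varepsilon))^2$.

First run the algorithm on the untruncated answers $(\theta+\xi^j)^Tx$. Let $P_j$ project onto the span of the points at which scenario $j$ is evaluated, so that $\sum_j\operatorname{tr}P_j\le B$. Given $\theta$ and the past, each new orthonormal direction $u$ in such a span yields an observation with law $N(u^T\theta,s^2)$. Hence the posterior covariance of $\theta$ is

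$$\Big(a^{-2}I+s^{-2}\sum_jP_j\Big)^{-1}\succeq a^2I-a^4s^{-2}\sum_jP_j.$$

The posterior mean $\mu$ therefore has $\mathbb E\|\mu\|^2\le a^4B/s^2=\varepsilon^2$. Since $\mathbb E\|\theta\|\ge a\sqrt{2l/\pi}\ge6\varepsilon$, the error $\theta^T\hat x+\|\theta\|$ has mean at least $5\varepsilon$.

The event that $\|\theta\|>1/2$, or that $\|\xi^j\|>1/2$ for some $j\le B$, has probability at most $256\varepsilon^2+Be^{-8\Lambda}\le1/256$. The error is at most $2\|\theta\|$, so by the Cauchy–Schwarz inequality this event contributes at most $\varepsilon$ to the mean. Outside it, A 1 holds and the answers are the true ones. So some admissible $\theta$ gives expected error at least $4\varepsilon$. ∎

The second lemma is a version of the exact-value bounds of Kerger (2026) and Zhang et al. (2026) that allows nonlinear perturbations. As in Kerger's argument, the key is that the uncertainty about the pieces remains a product.

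**Lemma 3.3.** Let $v_1,\ldots,v_T$ be independent $N(0,b^2I)$ vectors in $\mathbb R^l$. Let $\psi_1,\ldots,\psi_T$ be fixed continuous functions with $|\psi_t|\le\gamma$, and put $h_t(x)=v_t^Tx+\psi_t(x)$ and $h=\max_th_t$. Suppose each of the points $x_1,\ldots,x_q$ is a measurable function of the values of $h$ at the earlier points. Then

$$\mathbb P\{h(x_i)<-2\gamma\phi(x_i)\text{ for some }i\}\le\frac{4b^2q\log(2T)}{T^2\gamma^2}.$$

**Proof.** Let the transcript $\mathcal H$ record each value $h(x_i)$ and the least index attaining it.

The $v_t$ are conditionally independent given $\mathcal H$. Indeed, suppose this holds before the query $x$, and the answer is the index $t'$ and the value $y$. The answer conditions $v_{t'}$ on $h_{t'}(x)=y$. It conditions every other $v_t$ separately, on $h_t(x)<y$ if $t<t'$ and on $h_t(x)\le y$ if $t>t'$. So the law remains a product.

Put $\mu_t=\mathbb E[v_t\mid\mathcal H]$ and $V=(v_1,\ldots,v_T)\in\mathbb R^{lT}$. For $t\ne t'$, conditional independence gives $\mathbb E\,\mu_t^T\mu_{t'}=\mathbb E\,v_t^Tv_{t'}=0$. Let $U$ be a unit vector in the direction of $\mathbb E[V\mid\mathcal H]$, chosen as a measurable function on all transcripts. Then

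$$\mathbb E\Big\|\sum_t\mu_t\Big\|^2=\mathbb E\big\|\mathbb E[V\mid\mathcal H]\big\|^2\le\mathbb E\,(U^TV)^2.\tag{5}$$

For each $\pi\in\{1,\ldots,T\}^q$, consider the run in which query $i$ receives the answer $(\pi_i,h_{\pi_i}(x_i))$. Let $U^\pi$ be the value of $U$ on that transcript. This run, followed by the measurement of $(U^\pi)^TV$, consists of $q+1$ adaptive linear measurements of $V$. Let $\Pi^\pi$ project onto the span of the measurement vectors.

Apply the Gram–Schmidt process to these vectors. Each new coordinate of $V$ is $N(0,b^2)$ given the earlier ones, so

$$\mathbb E\exp\big(\|\Pi^\pi V\|^2/(4b^2)\big)\le2^{(q+1)/2}\le2^q.$$

The true run is one of these $T^q$ runs, and hence $(U^TV)^2\le\max_\pi\|\Pi^\pi V\|^2$. By Jensen's inequality, (5) is at most $4b^2\log(T^q2^q)$.

Finally, the event in the lemma is determined by $\mathcal H$. On it, the first offending point $x$ satisfies $v_t^Tx/\phi(x)\le-\gamma$ for all $t$. Summing over $t$ and conditioning on $\mathcal H$ gives $\|\sum_t\mu_t\|\ge T\gamma$. Markov's inequality completes the proof. ∎

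### 3.2 The Hard Problem

We will fix a small absolute constant $c_2\in(0,1)$, and then a small $c_1\le c_2$. Assume (4) and set

$$p=\frac\varepsilon\delta,\qquad\gamma=\frac\delta K,\qquad a^2=\frac{4608K\delta^2}l,\qquad b^2=Ta^2,\qquad s^2=\frac1{64Kl},$$

$$n=\frac{c_2}{K^6\varepsilon\delta},\qquad M=\Big\lfloor\frac{c_2\,lT}{K^4\Lambda}\Big\rfloor,\qquad B=\alpha nM.$$

By (4), we have $M\ge1$, $K(T+1)\le l/16$, $l\ge\Lambda/c_1$ and $B\le l^2\varepsilon^{-2}=e^{2\Lambda}$. Fix an algorithm that satisfies A 2 and costs at most $B$. It suffices to show that it fails on some problem.

The pieces are indexed by $(k,t)$, with $1\le k\le K$ and $0\le t\le T$. Their slopes are independent.

- The gate $(k,0)$ has *level* $2k-1$ and slope $v_{k,0}\sim N(0,a^2I)$.
- Each facet $(k,t)$, $t\ge1$, has level $2k$ and slope $v_{k,t}\sim N(0,b^2I)$.

We also perturb the pieces, so that the algorithm cannot land exactly on a kink. Let $\psi_{k,t}(x)$ be $e^{-\|x\|^2}$ times a polynomial of degree at most $\lfloor B\rfloor$. The coefficient vectors are independent and uniform on a small ball about the origin. Its radius is chosen so that always

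$$|\psi_{k,t}|\le\gamma,\qquad\|\nabla\psi_{k,t}\|\le\gamma,\qquad\gamma\phi+\psi_{k,t}\text{ is convex}.$$

This is possible because $\nabla^2\phi\succeq\phi^{-3}I$, while the derivatives of $\psi_{k,t}$ decay faster than any power of $\phi$.

For a piece $(k,t)$ of level $i$, and for $\xi=(\xi_1,\ldots,\xi_K)\in(\mathbb R^l)^K$, define

$$h_{k,t}(x)=v_{k,t}^Tx+\psi_{k,t}(x),$$

$$g_{k,t}(x,\xi)=h_{k,t}(x)+6\gamma(2K+1-i)\phi(x)+(\xi_1+\cdots+\xi_k)^Tx.$$

A scenario is $\zeta=(\chi,\xi)$, where $\chi$ is Bernoulli with mean $p$ and the $\xi_k$ are $N(0,s^2I)$, all independent. Put $\bar\xi=\xi$ if every partial sum $\xi_1+\cdots+\xi_k$ has norm at most $1/4$, and $\bar\xi=0$ otherwise. By symmetry, $\mathbb E\bar\xi=0$.

The smoothing parameter $\eta\in(0,\gamma]$ will be chosen last. Let $\operatorname{smax}_\eta(z)=\mathbb E\max_\nu(z_\nu+\eta W_\nu)$, where the $W_\nu$ are independent with a smooth even density supported in $[-1,1]$. This function is smooth and convex, and its gradient is a probability vector. It lies between $\max z$ and $\max z+\eta$. It equals $\max z$ whenever the largest coordinate exceeds all the others by more than $2\eta$. Define

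$$F(x,\zeta):=\chi\,\operatorname{smax}_\eta\big((g_{k,t}(x,\bar\xi))_{k,t}\big).\tag{6}$$

This problem has the following properties.

**P 3.1.** The functions $F(\cdot,\zeta)$ and $f$ are convex and infinitely differentiable. If all $\|v_{k,t}\|\le1/2$, then A 1 holds.

Differentiation under the expectation is justified because $\bar\xi$ is bounded. Under the stated condition, each piece has gradient of norm at most $1/2+13\delta+1/4\le1$.

**P 3.2.** For all $x$ and all $(k,t)$, we have $f(x)\ge p\,g_{k,t}(x,0)$.

This follows from $\operatorname{smax}_\eta\ge\max$ and $\mathbb E\bar\xi=0$.

**P 3.3.** With probability at least $1-e^{-l/32}$, we have $f^*\le-5\varepsilon$.

With this probability, the matrix with rows $v_{k,0}/a$ and $v_{k,t}/b$, $t\ge1$, has smallest singular value at least $\sqrt l/2$. Then the equations $v_{k,t}^Tx=-24\delta$ have a common solution with

$$\|x\|^2\le\frac4l(24\delta)^2\Big(\frac K{a^2}+\frac{KT}{b^2}\Big)=1.$$

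At this point the terms containing $\phi$ are at most $12\sqrt2\,\delta\le17\delta$. Each noise term is at most $\bar\xi_1^Tx+\sum_{k\ge2}|\xi_k^Tx|$. That quantity has mean at most $(K-1)s\le(K-1)\gamma$, by (4). Hence

$$f(x)\le p\big(-24\delta+\gamma+17\delta+(K-1)\gamma+\eta\big)\le-5p\delta=-5\varepsilon.$$

### 3.3 An Auxiliary Run of the Algorithm

We now run the algorithm on simplified answers that do not depend on $\eta$. We append its output as a final, uncharged request $(\hat x,1)$. The requests are divided into phases, starting with phase 1.

- Phase $2k-1$ lasts as long as the requests have $N\le n$. It may be empty.
- The first request with $N>n$ opens phase $2k$. This phase ends with the $M$-th request at a new point after the opening request.

The *level* of a point is the phase in which it is first requested. At a point $x$ of level $i$, the answer for scenario $j$ is always

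$$\chi^j\max\{g_{k,t}(x,\xi^j):(k,t)\text{ has level at most }i\}.\tag{7}$$

The algorithm's own requests cannot complete phase $2K$. If they did, one of the $K=r+1$ even phases would lie inside a single block. By A 2, each of the $M$ new points after its opening request would cost more than $\alpha n$, exceeding the budget.

Thus every point, including $\hat x$, has a level at most $2K$. There are at most $B+1$ points, and only scenarios $j\le B$ affect the algorithm.

**Lemma 3.4.** If $c_2$ and then $c_1$ are small enough, the following holds with probability at least $0.9$. Every point $x$ of the auxiliary run, of level $i\in\{2k-1,2k\}$, satisfies

$$\max\{h_{k,t}(x):(k,t)\text{ has level }i\}\ge-2\gamma\phi(x),\tag{8}$$

$$v_{k',t}^Tx\le\gamma\phi(x)\quad\text{for all }(k',t)\text{ of level greater than }i,\tag{9}$$

$$(\xi^j_{k+1}+\cdots+\xi^j_{k'})^Tx\le\gamma\phi(x)\quad\text{for all }k<k'\le K\text{ and }j\le B.\tag{10}$$

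**Proof.** In this proof, $c$ and $C$ do not depend on $c_1$ or $c_2$. List the points of each level in order, padding each list with the origin to length $\lfloor B\rfloor+1$.

Let $\mathcal F_k$ be generated by the seed, all perturbations, all $\chi^j$, and all $v_{k',t}$ and $\xi^j_{k'}$ with $k'<k$. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and the vectors $v_{k,0}+\xi^j_k$ for those $j\le n$ with $\chi^j=1$. By (7), the points of level $2k-1$ are $\mathcal G_k$-measurable, and those of level $2k$ are $\mathcal F_{k+1}$-measurable.

In (9) and (10), the point is therefore independent of the Gaussian vector multiplying it. By (4),

$$\frac{\gamma^2}{a^2}\ge\frac{\gamma^2}{b^2}=\frac l{4608K^3T}\ge\frac{c\Lambda}{c_1},\qquad\frac{\gamma^2}{Ks^2}=\frac{64l\delta^2}{K^2}\ge\frac{\Lambda}{c_1}\quad\text{if }K\ge2.$$

Condition (10) is void when $K=1$. So there are at most $e^{C\Lambda}$ inequalities in (9) and (10), and each fails with probability at most $e^{-c\Lambda/c_1}$.

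Next consider (8) at level $2k-1$. Let $J$ be the number of $j\le n$ with $\chi^j=1$, and let $\mu=\mathbb E[v_{k,0}\mid\mathcal G_k]$. Then

$$\mathbb E\|\mu\|^2=\mathbb E\,\frac{lJa^4}{Ja^2+s^2}\le\frac{lpna^4}{s^2}.$$

It follows that

$$\mathbb P\{\|\mu\|>\gamma/2\}\le CK^5n\varepsilon\delta=Cc_2/K.$$

Given $\mathcal G_k$, the vector $v_{k,0}-\mu$ is centered Gaussian with covariance at most $a^2I$. So each point of this level has $(v_{k,0}-\mu)^Tx\ge-\gamma\phi(x)/2$, except with probability $e^{-c\Lambda/c_1}$. Together with $\|\mu\|\le\gamma/2$ and $|\psi_{k,0}|\le\gamma$, this gives (8).

Finally consider (8) at level $2k$. Condition on everything except $v_{k,1},\ldots,v_{k,T}$. There are at most $M+1\le2M$ points of this level. They depend on these slopes only through the values of $\max_{t\ge1}h_{k,t}$ at earlier points of the same level. Since $\log(2T)\le\Lambda$, Lemma 3.3 bounds the failure probability by

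$$\frac{8b^2M\Lambda}{T^2\gamma^2}=\frac{CK^3M\Lambda}{lT}\le\frac{Cc_2}K.$$

Summing over the stages, the total failure probability is at most $Cc_2+e^{C\Lambda-c\Lambda/c_1}\le0.1$. ∎

**Lemma 3.5.** Almost surely, for every point $x$ of the auxiliary run and every $j\le B$, the numbers $g_{k,t}(x,\xi^j)$ are pairwise distinct.

**Proof.** Condition on everything except the polynomial coefficients. Their law is absolutely continuous with respect to the standard Gaussian law. So it suffices to prove the claim for Gaussian coefficients, for which the auxiliary run is still defined.

Each new point is a function of the values of the $\psi_{k,t}$ at earlier points. Evaluations at $\lfloor B\rfloor+1$ distinct points are linearly independent functionals on the polynomials of degree at most $\lfloor B\rfloor$. Given the earlier values, the values $\psi_{k,t}(x)$ at a new point are therefore independent nondegenerate Gaussians. A tie has conditional probability zero. ∎

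**Proof of Theorem 3.1:** By Lemma 3.5, we can fix $\eta\in(0,\gamma]$ so small that, with probability at least $0.9$, all the differences in that lemma exceed $2\eta$ in absolute value.

For small $c_1$ we have $2b\sqrt l\le1/2$. The Gaussian norm bound and $l\ge\Lambda/c_1$ show that the following also hold together with probability at least $0.9$:

- all $\|v_{k,t}\|\le1/2$;
- $\bar\xi^j=\xi^j$ for all $j\le B$;
- the conclusion of P 3.3.

Suppose that these events and the event of Lemma 3.4 all occur, which has probability at least $1/2$. Let $x$ have level $i$. By (8)–(10), any piece of level greater than $i$ exceeds the largest piece of level $i$ by at most

$$\gamma\phi(x)+\gamma+2\gamma\phi(x)+\gamma\phi(x)-6\gamma\phi(x)<0.$$

So (7) equals the true value (6). By induction on the requests, the true run coincides with the auxiliary run.

Applying (8) and P 3.2 at $\hat x$ gives $f(\hat x)\ge4p\gamma>0$, whereas $f^*\le-5\varepsilon$. Hence some choice of slopes and perturbations satisfies A 1 and gives expected error at least $5\varepsilon/2$. Therefore $B_r(l,\varepsilon)>\alpha nM$, which is the stated bound. ∎

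**Proof of the lower bounds in Theorem 2.1:** For (1), take $K=1$, $\delta=\varepsilon$ and $T=\lfloor c_1m/\Lambda\rfloor$. If $T\ge1$, then (4) holds and Theorem 3.1 gives the bound. If $T=0$, then $m<\Lambda/c_1$ and Lemma 3.2 gives it.

For (2), take

$$\delta^2=\frac{K^3\Lambda}{c_1m}\ge\varepsilon^2,\qquad T=\Big\lfloor\frac{c_1^2m}{K^4\Lambda}\Big\rfloor.$$

If $T\ge1$, then (4) holds, and Theorem 3.1 gives

$$B_r(l,\varepsilon)\ge\frac{c\,\alpha\,lm^{3/2}}{K^{31/2}\Lambda^{5/2}\varepsilon}.$$

Combined with Lemma 3.2, this yields (2). If $T=0$, then $m<K^4\Lambda/c_1^2$. The second term of (2) is then at most a constant times the first, and Lemma 3.2 suffices. ∎

## 4 Picking the Design Points and Sample Sizes

We construct algorithms with expected error at most $C\varepsilon$, and rescale $\varepsilon$ at the end. All of them satisfy A 2 with $\alpha=1$, and hence with every $\alpha$.

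Let $\nabla F(x,\zeta)$ denote the subgradient of least norm. Write $\nabla f(x)$ for its mean, which is a subgradient of $f$.

### 4.1 Gradients from Function Values

Fix $\beta,\sigma>0$. A *probe around $y$* is a point $z=y+\beta l^{-1/2}U$, where $U$ is drawn afresh and uniformly from $[-1,1]^l$. Thus $\|z-y\|\le\beta$.

The methods below see the scenarios only through vectors $\tilde G=G+\sigma w$, where $w$ is a fresh standard Gaussian vector. Here $G$ is a known vector plus a linear combination of subgradients $\nabla F(z,\zeta^j)$ at probes already drawn, with coefficients of absolute value at most 2. The next lemma uses differences at randomly perturbed points, as in Lee et al. (2018).

**Lemma 4.1.** Suppose such a method uses at most $q$ probes, $q$ vectors $\tilde G$ and $\bar N$ scenarios. Replace each subgradient by the vector of forward differences with step $\tau$. For sufficiently small $\tau$, independent of the problem, the expected error increases by at most $\varepsilon$.

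**Proof.** On a line parallel to a coordinate vector $e^i$, the partial derivative $D$ of $F(\cdot,\zeta)$ is nondecreasing and bounded by 1 in absolute value. Almost everywhere, the difference quotient lies between $D(z)$ and $D(z+\tau e^i)$. The integral of $D(z+\tau e^i)-D(z)$ along the line is at most $2\tau$. Hence, in the run with exact subgradients, the expected norm of the differencing error is at most $\tau l^{3/2}/\beta$ for each probe and scenario.

Two Gaussians with covariance $\sigma^2I$, whose means differ by $d$, can be coupled to agree except with probability $\|d\|/\sigma$. So the two runs can be coupled to agree except with probability $2q^2\bar N\tau l^{3/2}/(\beta\sigma)$. The error never exceeds 2, and the claim follows. ∎

We may therefore work with exact subgradients, and charge $l+1$ design points for each probe.

### 4.2 A Noisy Cutting Plane Procedure

The following is the center of gravity method, with Gaussian noise added to each normal vector. It ends with an accuracy certificate in the sense of Nemirovski et al. (2010). The tolerance of cutting plane methods to isotropic noise is also used by Marsden et al. (2025).

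**Algorithm 2.** Let $\beta\in(0,1/2]$ be given, together with a measurable map $G$ satisfying $\|G(z)\|\le4$ for $\|z\|\le2$. Set

$$\rho=\beta/l,\qquad q=\lceil3l\log(1/\rho)\rceil,\qquad\sigma=\beta/\sqrt{\log q},\qquad\mathcal C_0=\mathcal X.$$

**Step 1:** For $t=1,\ldots,q$, let $y_t$ be the centroid of $\mathcal C_{t-1}$ and draw a probe $z_t$ around it. Set
$$\tilde G_t=G(z_t)+\sigma w_t,\qquad\mathcal C_t=\{x\in\mathcal C_{t-1}:\tilde G_t^T(x-y_t)\le0\}.$$

**Step 2:** Find the probability vector $\lambda$ of least norm among those minimizing $\max_{x\in\mathcal X}\sum_t\lambda_t\tilde G_t^T(y_t-x)$.

**Step 3:** Return $(y,z)=(y_t,z_t)$ with probability $\lambda_t$.

**Lemma 4.2.** For every fixed $G$ and $x\in\mathcal X$, we have $\mathbb E\,G(z)^T(z-x)\le C\beta$.

**Proof.** A half-space whose boundary contains the centroid of a convex body contains at most the fraction $1-1/e$ of its volume (Grünbaum, 1960). So almost surely $\operatorname{vol}\mathcal C_q<\rho^l\operatorname{vol}\mathcal X$.

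For every $x'\in\mathcal X$, some point of $(1-\rho)x'+\rho\mathcal X$ is therefore removed at some step $t$. That point is within $2\rho$ of $x'$, so $\tilde G_t^T(y_t-x')\le2\rho\|\tilde G_t\|$. The minimax theorem gives

$$\sum_t\lambda_t\tilde G_t^T(y_t-x)\le2\rho\max_t\|\tilde G_t\|.$$

Consequently,

$$\mathbb E\,G(z)^T(z-x)\le4\beta+2\rho\Big(4+\sigma\,\mathbb E\max_t\|w_t\|\Big)+\sigma\,\mathbb E\max_tw_t^T(x-y_t).$$

The first expectation on the right is at most $\sqrt l+\sqrt{2\log q}$. Given the past, $w_t^T(x-y_t)$ is centered Gaussian with variance at most 4. So the second expectation is at most $2\sqrt{2\log q}$. ∎

### 4.3 Sample Sizes without Cuts

**Proof of the upper bound in (1):** Let $N=\lceil\varepsilon^{-2}\rceil$. We give two methods and use the cheaper one.

The first is stochastic approximation carried out along the sample path. Take $\beta=\varepsilon$, $\sigma=l^{-1/2}$ and $y_1=0$. For $t=1,\ldots,N$, draw a probe $z_t$ around $y_t$ and put $\tilde G_t=\nabla F(z_t,\zeta^t)+\sigma w_t$. Let $y_{t+1}$ be the projection of $y_t-\varepsilon\tilde G_t$ onto $\mathcal X$.

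Since $\mathbb E\|\tilde G_t\|^2\le2$, telescoping $\|y_t-x^*\|^2$ gives

$$\frac1N\sum_t\mathbb E\,\nabla f(z_t)^T(y_t-x^*)\le\frac1{2\varepsilon N}+\varepsilon.$$

Each summand is at least $\mathbb Ef(y_t)-f^*-2\varepsilon$. So the average of the $y_t$ has expected error at most $4\varepsilon$. Step $t$ uses sample size $t$, so there are no cuts, and the cost is at most $(l+1)N^2\le Cl\varepsilon^{-4}$.

The second method uses the single sample size $N$. Let $x_N$ minimize $\Phi(x)=\hat f(x,N)+\frac\varepsilon2\|x\|^2$ over $\mathcal X$. We recall the stability argument of Bousquet and Elisseeff (2002). By strong convexity, replacing one scenario moves $x_N$ by at most $2/(\varepsilon N)$. Hence $\mathbb E[f(x_N)-\hat f(x_N,N)]\le2/(\varepsilon N)$. Also $\mathbb E\hat f(x_N,N)\le f^*+\varepsilon/2$, and so $\mathbb Ef(x_N)\le f^*+3\varepsilon$.

Run Algorithm 2 with $\beta=\varepsilon^3$ and $G(z)=\frac1N\sum_{j\le N}\nabla F(z,\zeta^j)+\varepsilon z$. Given the scenarios, Lemma 4.2 with $x=x_N$ yields

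$$\frac\varepsilon2\,\mathbb E\|y-x_N\|^2\le\mathbb E\Phi(y)-\Phi(x_N)\le C\varepsilon^3.$$

So $y$ has expected error at most $C\varepsilon$. The cost is at most $(l+1)qN\le C\Lambda l^2\varepsilon^{-2}$. ∎

In particular, for $l\le\varepsilon^{-2}$, raising the sample size gradually saves at most logarithmic factors in the worst case over fixing it at the start.

### 4.4 Sample Sizes with Logarithmically Many Cuts

We now use a large sample only at one *anchor* per round, and a sample of size about $\sqrt l/\varepsilon$ elsewhere. Anchors are used for smooth problems by Johnson and Zhang (2013). Without smoothness, the gradient differences need not become small.

Instead, we use the nonnegativity of Bregman divergences, as Carmon et al. (2023) do in their analysis of sample average minimizers. We weight the gradient differences by $3/2$. The small sample then needs to estimate a nonnegative quantity only to within that factor. The noise in Algorithm 2 guarantees this although the sample is reused, by an argument from differential privacy (compare Dwork et al., 2015).

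**Algorithm 3.** Let $q$ and $\sigma$ be as in Algorithm 2 with $\beta=\varepsilon$. Set

$$S=\lceil\log_2(1/\varepsilon)\rceil,\qquad N=\lceil\varepsilon^{-2}\rceil,\qquad n=\lceil30\sqrt{q\Lambda}/\sigma\rceil.$$

Split the first $Sn$ indices into sets $I_1,\ldots,I_S$ of size $n$. Split the next $SN$ into sets $J_1,\ldots,J_S$ of size $N$. Draw a probe $u_0$ around the origin, and repeat the following for $i=1,\ldots,S$.

**Step 1:** Obtain the subgradients at the anchor $u=u_{i-1}$ with sample size $S(n+N)$.

**Step 2:** Cut the sample size to $Sn$. Run Algorithm 2 with $\beta=\varepsilon$ and
$$G(z)=\frac1N\sum_{j\in J_i}\nabla F(u,\zeta^j)+\frac3{2n}\sum_{j\in I_i}\big[\nabla F(z,\zeta^j)-\nabla F(u,\zeta^j)\big].\tag{11}$$

**Step 3:** Let $(y,z)$ be the result and set $u_i=z$. If $i=S$, output $y$.

We measure progress by $R(z):=\nabla f(z)^T(z-x^*)$, which is at least $f(z)-f^*$.

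**Lemma 4.3.** In each round, $\mathbb E[R(u_i)\mid u_{i-1}]\le\frac12R(u_{i-1})+C\varepsilon$.

**Proof.** Condition on $u=u_{i-1}$, which is independent of the scenarios indexed by $I_i\cup J_i$. Define

$$\Delta(x,x',\zeta)=F(x,\zeta)-F(x',\zeta)-\nabla F(x',\zeta)^T(x-x'),$$

$$H(z,\zeta)=\Delta(x^*,z,\zeta)+\Delta(z,u,\zeta).$$

Since $0\le\Delta(x,x',\zeta)\le2\|x-x'\|$, we have $0\le H\le12$ at all probes. Expanding the definitions gives

$$[\nabla F(z,\zeta)-\nabla F(u,\zeta)]^T(z-x^*)=H(z,\zeta)-\Delta(x^*,u,\zeta).\tag{12}$$

Let $\bar H(z)$ and $\bar\Delta$ be the means of $H(z,\zeta)$ and $\Delta(x^*,u,\zeta)$ over an independent scenario. We claim that the returned probe $z$ satisfies

$$\mathbb E\bar H(z)\le\tfrac32\,\mathbb EH(z,\zeta^j)+12\varepsilon\qquad\text{for every }j\in I_i.\tag{13}$$

To prove this, replace $\zeta^j$ by an independent copy and call the resulting map $G'$. Then $\|G'-G\|\le6/n$ everywhere. Fix all the scenarios. Let $P$ and $P'$ be the laws of the transcript $(z_t,\tilde G_t)_{t\le q}$ under $G$ and $G'$. Under $P'$, with $d_t=G'(z_t)-G(z_t)$,

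$$\log\frac{dP'}{dP}=\sum_t\frac{d_t^Tw_t}\sigma+\sum_t\frac{\|d_t\|^2}{2\sigma^2},\qquad\sum_t\frac{\|d_t\|^2}{\sigma^2}\le\frac{36q}{n^2\sigma^2}\le\frac1{25\Lambda}.$$

The terms $d_t^Tw_t/\sigma$ are conditionally centered Gaussian. Their sum therefore exceeds $1/3$ with probability at most $e^{-25\Lambda/18}\le\varepsilon$. Otherwise $dP'/dP\le e^{1/3+1/50}<3/2$.

The output is drawn using the transcript alone. Hence the output $z'$ of the modified run satisfies $\mathbb EH(z',\zeta^j)\le\frac32\mathbb EH(z,\zeta^j)+12\varepsilon$. Now average over the scenarios. The point $z'$ is independent of $\zeta^j$ and has the same law as $z$, which proves (13).

The first average in (11) differs from $\nabla f(u)$ by at most $N^{-1/2}\le\varepsilon$ in expected norm, and $\|z-x^*\|\le3$. So (11)–(13) give

$$\mathbb E\,G(z)^T(z-x^*)\ge\mathbb E\,\nabla f(u)^T(z-x^*)+\mathbb E\bar H(z)-\tfrac32\bar\Delta-15\varepsilon.$$

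Averaging (12) over $\zeta$ shows that the right side equals $\mathbb ER(z)-\frac12\bar\Delta-15\varepsilon$. By Lemma 4.2, applied given the scenarios, the left side is at most $C\varepsilon$. Finally, $u$ is within $\varepsilon$ of $\mathcal X$, so

$$\bar\Delta=f^*-f(u)+R(u)\le R(u)+\varepsilon.$$

These three facts prove the lemma. ∎

**Proof of (3):** Since $R(u_0)\le3$, Lemma 4.3 gives $\mathbb ER(u_S)\le3\cdot2^{-S}+C\varepsilon$. The output is within $\varepsilon$ of $u_S$, so its expected error is at most $C\varepsilon$.

We have $S\le C\Lambda$, $q\le Cl\Lambda$ and $n\le C\Lambda^{3/2}\sqrt l/\varepsilon$. The cost of Algorithm 3 is therefore at most

$$(l+1)S^2\big(N+(q+1)n\big)\le C\Lambda^2\,l\varepsilon^{-2}+C\Lambda^{9/2}\,l^{5/2}\varepsilon^{-1}.$$

It makes $S$ cuts. After $\varepsilon$ is replaced by $\varepsilon/C$, this number is still at most $2\log_2(1/\varepsilon)$, provided $\varepsilon_0$ is small enough. This proves (3) for $l\le\varepsilon^{-2}$.

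For $l>\varepsilon^{-2}$, the first method of Section 4.3 costs at most $Cl\varepsilon^{-4}=Clm^{3/2}\varepsilon^{-1}$. This completes the proof of Theorem 2.1. ∎

## References

[S] The source manuscript, on derivative free trust region algorithms with regression models for stochastic optimization.

Amir, I., Carmon, Y., Koren, T., and Livni, R. (2021). Never go full batch (in stochastic convex optimization). arXiv:2107.00469.

Bousquet, O., and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* 2.

Carmon, D., Livni, R., and Yehudayoff, A. (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.

Davidson, K., and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

Duchi, J., Jordan, M., Wainwright, M., and Wibisono, A. (2015). Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inform. Theory* 61.

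Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10.

Johnson, R., and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.

Kerger, P. (2026). Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335.

Lee, Y. T., Sidford, A., and Vempala, S. (2018). Efficient convex optimization with membership oracles. *COLT*.

Marsden, A., O'Carroll, L., Sidford, A., and Zhang, C. (2025). Isotropic noise in stochastic and quantum convex optimization.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10.

Nemirovski, A., Onn, S., and Rothblum, U. (2010). Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35.

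Pasupathy, R. (2010). On choosing parameters in retrospective-approximation algorithms for stochastic root finding and simulation optimization. *Oper. Res.* 58.

Pasupathy, R., and Song, Y. (2020). Adaptive sequential SAA for solving two-stage stochastic linear programs. arXiv:2012.03761.

Royset, J., and Szechtman, R. (2013). Optimal budget allocation for sample average approximation. *Oper. Res.* 61.

Shamir, O. (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *J. Mach. Learn. Res.* 18.

Zhang, H., Zhang, C., Qi, Z., and Lin, Z. (2026). Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
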